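# Short Queries for Capacity-Achieving Symmetric PIR on Graph-Based Replicated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the queries must be for symmetric private information retrieval (SPIR) to operate at capacity on a connected simple graph. The $N$ vertices are non-colluding servers, and each of the $K$ edges carries a message and its own common randomness. The known capacity-achieving scheme has rate $1/N$ and sends each server one coefficient per stored message. We achieve the same rate, with one-symbol messages, one symbol of randomness per message and perfect privacy, using $O(\log N)$ query bits per server on every bipartite graph and $O(\log^2 N)$ bits on every graph. Conversely, in any scheme of rate exactly $1/N$, linear or not, the sizes of the query alphabets sum to at least $K+N-1$. The optimal query length is therefore $\Theta(\log N)$ on graphs with bounded chromatic number and $N^{1+\Omega(1)}$ edges. We also determine it exactly on sufficiently unbalanced complete bipartite graphs.

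## I. Introduction

Private information retrieval (PIR) [1] lets a user read one of $K$ messages while hiding its index from each server. Symmetric PIR (SPIR) [2] also keeps the other messages secret from the user. Under full replication, Sun and Jafar found the best download rates for both problems [3], [4].

Short answers tend to require long queries. Two servers that answer one bit each need queries of at least $K-2$ bits [5], and capacity-achieving linear PIR codes need upload linear in $K$ [6]. The upload of fully replicated SPIR is studied in [7], [8].

Raviv, Tamo and Yaakobi [9] considered storage described by a graph, with $N$ servers as vertices and $K$ messages as edges, and gave a PIR scheme of rate $1/N$. Meel and Ulukus [10], [11] made it symmetric by placing independent common randomness on each edge, and showed that $1/N$ is the SPIR capacity of paths and regular graphs. These schemes upload $2K$ field elements. The PIR scheme of Shanbhag and Krishnan [12] has shorter queries, but still uploads at least $K$ bits. On a dense graph, all of them send $\Omega(N)$ bits to the average server in return for at most one symbol.

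We ask whether long queries are necessary at capacity. There is reason to expect so: every message has only two copies and every server returns one symbol, as in [5]. We show that exponentially shorter queries suffice. Every bipartite graph has a capacity-achieving scheme with $O(\log N)$ bits per server, and a graph of chromatic number $\chi$ costs a further factor $\lceil\log\chi\rceil$. We also use the message-specific randomness of [10] to characterize the queries of all schemes of rate $1/N$. This gives a lower bound of the same order for dense graphs of bounded chromatic number. For complete graphs, a gap between $\log N$ and $\log^2 N$ remains.

The closest short-query results concern full replication. Improving on Dvir and Gopi [13], Ball, Podolskii and Prior [14] obtained two-server PIR and SPIR with communication $2^{O((\log\log K)^2)}$. Their PIR answers are linear in the database, so the two sides of a bipartite graph could act as the two servers. Each server would then return many symbols, and the bound on its query would be superlogarithmic. Our construction does not use these protocols. It can be viewed as a distributed point function [15], [16] on a matrix, in which each key is evaluated on only one row or one column.

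## II. System Model

We use the model of [10]. Let $G$ be a connected simple graph with vertex set $[N]$, $N\ge3$, and edges indexed by $[K]$. The messages $\mathcal W=\{W_1,\dots,W_K\}$ are independent and uniform on $\mathbb F_q^L$. The variables $\mathcal R=\{R_1,\dots,R_K\}$ are i.i.d. and independent of $\mathcal W$. The two ends of edge $\ell$ store $(W_\ell,R_\ell)$, and $(\mathcal W_n,\mathcal R_n)$ denotes the storage of server $n$. All random variables take finitely many values. Entropies are in $q$-ary units, and $\log$ is to base 2.

The user follows the protocol and holds randomness $\mathcal Q$ independent of $(\mathcal W,\mathcal R)$. To retrieve $W_k$, it sends server $n$ a query $Q_n^{[k]}$ determined by $\mathcal Q$. The answer $A_n^{[k]}$ is determined by $(Q_n^{[k]},\mathcal W_n,\mathcal R_n)$. User privacy, reliability and database privacy require, for all $n$, $k$ and $\mathcal J\subseteq[K]\setminus\{k\}$,

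$$
(Q_n^{[k]},A_n^{[k]},\mathcal W_n,\mathcal R_n)\sim(Q_n^{[1]},A_n^{[1]},\mathcal W_n,\mathcal R_n),\tag{1}
$$

$$
H(W_k\mid A_{1:N}^{[k]},\mathcal Q)=0,\tag{2}
$$

$$
I\big(W_{\mathcal J};A_{1:N}^{[k]},Q_{1:N}^{[k]},\mathcal R\setminus R_{\mathcal J},\mathcal W\setminus\{W_k,W_{\mathcal J}\},\mathcal Q\big)=0.\tag{3}
$$

*Rate and randomness ratio.* The rate is $L/\sum_nH(A_n^{[k]})$, and the randomness ratio is $\rho=H(R_k)/L$. The first step of our converse, Lemma 5, shows that the rate never exceeds $1/N$. We therefore call a scheme of rate exactly $1/N$ *capacity-achieving*.

*Upload cost $\mathscr U(G)$.* Let $\mathcal Z_n$ be the set of values that $Q_n^{[k]}$ takes with positive probability. By (1), it does not depend on $k$. As in [6], we measure a query by the size of its alphabet, and define

$$
\mathscr U(G)=\min\ \max_{n\in[N]}\log|\mathcal Z_n|.
$$

The minimum is over all capacity-achieving schemes on $G$, with any $L$ and any $\rho$.

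## III. Main Results

**Theorem 1.** *Let $G$ have chromatic number $\chi$. Over every $\mathbb F_q$, there is an SPIR scheme on $G$ with rate $1/N$, $L=1$ and $\rho=1$, such that for every server $n$,*

$$
\log|\mathcal Z_n|\le\lceil\log\chi\rceil\,\big(132\log N+O(\log\log N)\big).
$$

*The implied constant is absolute. In particular, $\mathscr U(G)=O(\log N)$ for bipartite $G$, and $\mathscr U(G)=O(\log^2N)$ for all $G$.*

The scheme is constructed in Section IV. We have not optimized its constants, and the gain appears only for large $N$.

**Theorem 2.** *Every SPIR scheme on $G$ of rate exactly $1/N$ satisfies*

$$
\sum_{n=1}^N|\mathcal Z_n|\ge K+N-1.
$$

*Hence $\mathscr U(G)\ge\log\big(1+\frac{K-1}{N}\big)$.*

Fix $\varepsilon>0$ and a bound on $\chi$. Theorems 1 and 2 give $\mathscr U(G)=\Theta(\log N)$ whenever $K\ge N^{1+\varepsilon}$.

**Theorem 3.** *For the complete bipartite graph $\mathbb K_{d,m}$ with $d\ge1$ and $m\ge2^{d^2}$, we have $\mathscr U(\mathbb K_{d,m})=d$.*

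Theorems 2 and 3 are proved in Section V.

**Remark 1.** On $\mathbb K_{N/2,N/2}$, the least *total* upload at capacity is $\Theta(N\log N)$ bits, compared with $\Theta(N^2)$ in [10]. For the lower bound, take on each side the $\lfloor N/4\rfloor$ servers with the smallest alphabets. The proof of Theorem 2 applies to the subgraph they induce, so one of them has an alphabet of size $\Omega(N)$. So do all the unselected servers on its side.

**Remark 2.** The savings require queries that are expanded nonlinearly. Suppose that the answers have the form (5) below with $L=1$, and that the coefficients of server $n$ are an affine function of a query in $\mathbb F_q^{t_n}$, as in [10]. The dimension count of Section V-A, carried out over $\mathbb F_q$, then gives $\sum_nt_n\ge K-1$.

**Remark 3.** The rate condition in Theorem 2 cannot be dropped: at rate $1/(2K)$, two-bit queries suffice on every graph. Let $R_\ell$ consist of four independent uniform pads $R_\ell^{(x)}$, $x\in\mathbb Z_4$. To retrieve edge $\{i,j\}$, choose $r\in\mathbb Z_4$ uniformly. Send $r+1$ to $i$, send $r-1$ to $j$, and send $r$ to all other servers. For each edge $\ell=\{u<v\}$, server $u$ returns $W_\ell+R_\ell^{(Q_u)}$ and server $v$ returns $R_\ell^{(Q_v+2)}$. The pads coincide on the desired edge and are independent on every other edge. This is a conditional disclosure of secrets [2] on each edge.

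**Remark 4.** Density alone does not determine the order of $\mathscr U$. Both $\mathbb K_{d,d}$ and $\mathbb K_{d,2^{d^2}}$ have $K/N=\Theta(d)$. Their upload costs are $\Theta(\log d)$ and $d$, respectively.

## IV. Proof of Theorem 1

### A. From labelings to SPIR

A *labeling* of $G$ consists of a finite label set $\Lambda$ and, for each server $n$, the following: a finite set $\mathcal Z_n$, a law with support $\mathcal Z_n$, and a map $\lambda_{n,\ell}:\mathcal Z_n\to\Lambda$ for each edge $\ell$ at $n$. For every edge $k$, these laws must have a coupling $(Q_1,\dots,Q_N)$ in which, with probability one, every edge $\ell=\{u,v\}$ satisfies

$$
\lambda_{u,\ell}(Q_u)\ne\lambda_{v,\ell}(Q_v)\iff\ell=k.\tag{4}
$$

The next lemma applies the answer rule of [10] to an arbitrary labeling.

**Lemma 1.** *A labeling with $|\Lambda|\le q^L$ yields an SPIR scheme with rate $1/N$, message length $L$, $\rho=1$ and query alphabets $\mathcal Z_n$.*

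**Proof.** Regard labels and messages as elements of $\mathbb F_{q^L}$, and let each $R_\ell$ be uniform on this field. Give the two ends of each edge $\ell$ opposite signs $\epsilon_{n,\ell}=\pm1$. Let $\mathcal Q$ contain a sample of each of the $K$ couplings. To retrieve $W_k$, the user sends the $k$-th sample, and server $n$ returns

$$
A_n=\sum_{\ell\ni n}\epsilon_{n,\ell}\big(\lambda_{n,\ell}(Q_n)W_\ell+R_\ell\big).\tag{5}
$$

The law of $Q_n$ does not depend on $k$, which gives (1). By (4), the sum of the answers is a known nonzero multiple of $W_k$, which gives (2).

For (3), fix $\mathcal Q$ and let $c_\ell$ be the common label on edge $\ell\ne k$. The variables $(c_\ell W_\ell+R_\ell)_{\ell\in\mathcal J}$, $\mathcal W\setminus W_{\mathcal J}$ and $\mathcal R\setminus R_{\mathcal J}$ are jointly independent of $W_{\mathcal J}$, and they determine the answers. Finally, each $A_n$ is uniform on $\mathbb F_{q^L}$, so the rate is $1/N$. ∎

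It remains to construct a labeling with $\Lambda=\{0,1\}$ and small alphabets.

### B. Sharing one entry of a matrix

Let $F$ be a set of size $2^s$. An *array* on $F$ is a family of functions $f_u,g_v:F\to\mathbb F_2$, indexed by $u,v\in F$ and called its rows and columns. Its *discrepancy* is the function $(u,v)\mapsto f_u(v)+g_v(u)$. Adding arrays adds their discrepancies. The rows and columns of a binary matrix form an array of discrepancy zero.

A *sharing of order $s$* is a law $\pi$ on functions $F\to\mathbb F_2$ with the following property. For every target $(i,j)\in F^2$, there is a random array whose discrepancy is always $\mathbf 1_{\{(i,j)\}}$, and each of whose rows and columns has law $\pi$. The *cost* of the sharing is $\log|\operatorname{supp}\pi|$.

Cost $2^s$ is easy to attain. Take the rows of a uniform binary matrix, and the columns of the same matrix with entry $(i,j)$ flipped.

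We obtain cost $O(s)$ by recursion. A smaller sharing creates discrepancy on a whole block around the target, and a second array cancels it everywhere except at the target. The second array reveals the position of the block to the few rows and columns that meet it. We hide this information among a constant number of dummy pieces.

Let $s\ge10$, and put

$$
F=\mathbb F_{2^s},\qquad t=\lfloor s/2\rfloor-4,\qquad M=2^{s-t}\ge512.
$$

Fix $\mathbb F_2$-subspaces $V,V',V^+,P$ of $F$, of dimensions $t$, $t+7$, $s-7$ and $s-1$, such that

$$
V\cap V'=\{0\},\qquad V'\subseteq P,\qquad V\subseteq V^+\subseteq P.
$$

They exist because $2t+7\le s-1$ and $t\le s-7$. The subspaces $V$, $V'$ and $V^+$ have $M$, $M/128$ and $128$ cosets, respectively. Below, inequalities between measures are pointwise, and $*$ denotes convolution under addition of functions.

### C. Patches

Identify $V$ additively with the field $E=\mathbb F_{2^t}$. Fix a function $h_0:E\cup\{\infty\}\to\mathbb F_2$ with exactly $2^{t-1}$ ones. Let

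$$
h=h_0\circ\psi+e,\tag{6}
$$

where $\psi\in\mathrm{PGL}_2(E)$ and $e\in\mathbb F_2$ are independent and uniform. The law of $h$ is unchanged by adding $1$, and by composing on the right with any fractional linear map.

For a coset $C=w+V$, let $\nu_C$ be the law of the function that equals $h(y)$ at $w+y$ for $y\in V$, and vanishes outside $C$. Translations are fractional linear, so $\nu_C$ does not depend on the representative $w$. A *patch* is a function in the support of some $\nu_C$. The number of patches is at most

$$
M\cdot2\cdot2^{3t}\le2^{2s-7}.\tag{7}
$$

**Lemma 2.** *For every target $(i,j)$, there is a random array $(f^\circ,g^\circ)$ with discrepancy $\mathbf 1_{(i+V)\times(j+V)}+\mathbf 1_{\{(i,j)\}}$ and the following properties.*

1. *If $\xi\in V\setminus\{0\}$, the law of $f^\circ_{i+\xi}$ depends only on $(j,\xi)$ and is at most $4\nu_{j+V}$.*
2. *For all other $\xi$, including $\xi=0$, we have $f^\circ_{i+\xi}=0$.*

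*The same holds for the columns $g^\circ_{j+\xi}$, with $i$ and $j$ exchanged.*

**Proof.** The group $\mathrm{PGL}_2(E)$ is 2-transitive. Hence the event $\{h(\infty)=1,\ h(0)=0\}$ has probability

$$
\frac{2^{t-1}(2^{t-1}+1)}{2^t(2^t+1)}\ge\frac14.
$$

Draw $h$ conditioned on this event. For $x,y\in V$, with division in $E$, set

$$
f^\circ_{i+x}(j+y)=h(x/y)\quad(x\ne0),\qquad g^\circ_{j+y}(i+x)=1+h(x/y)\quad(y\ne0).
$$

Set all other values to zero.

The discrepancy at $(i+x,j+y)$ is $1$ if $x,y\ne0$. It is $h(\infty)=1$ if only $y$ is zero, and $1+h(0)=1$ if only $x$ is zero. It vanishes at $(i,j)$ and outside the block.

For $x\ne0$, the map $y\mapsto x/y$ is fractional linear. Without the conditioning, $f^\circ_{i+x}$ would therefore have law $\nu_{j+V}$. Conditioning multiplies probabilities by at most $4$. The same argument applies to the columns, using $x\mapsto x/y$. ∎

Let $\bar\nu$ be the average of $\nu_C$ over the $M$ cosets, and let $\beta=\bar\nu^{*31}$ be the law of a sum of 31 independent random patches. Both laws are invariant under translations of $F$.

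**Lemma 3.** *There is a translation-invariant law $\mu$, supported on sums of 31 or 32 patches, such that for every coset $C$ of $V$,*

$$
\frac4M\,\beta*\nu_C+\frac12\,\beta\le\frac34\,\mu.\tag{8}
$$

**Proof.** Draw independent uniform cosets $C_1,\dots,C_{32}$. Let $n_C$ be the number of them that equal $C$, and let $\omega=\max_Cn_C$. By symmetry among the 32 positions,

$$
\frac4M\,\beta*\nu_C=\frac18\,\mathbb E\big[n_C\;\nu_{C_1}*\dots*\nu_{C_{32}}\big]\le\frac18\,\mathbb E\big[\omega\;\nu_{C_1}*\dots*\nu_{C_{32}}\big]=:\sigma.
$$

The measure $\sigma$ is translation-invariant and does not depend on $C$. The number of equal pairs among the $C_l$ is at least $\omega-1$, so

$$
\mathbb E\,\omega\le1+\binom{32}{2}\Big/M\le2.
$$

Thus $\sigma+\frac12\beta$ has mass at most $3/4$. Let $\mu$ be its normalization. ∎

### D. The recursion

**Lemma 4.** *Let $s\ge10$. A sharing of order $s-t=\lceil s/2\rceil+4$ and cost $c$ yields a sharing of order $s$ and cost at most $c+66s$.*

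**Proof.** Fix a target $(i,j)$. We add five independent random arrays, called layers, and then rescale the indices at random.

*Layer 1.* Apply the given sharing to the set $F/V$, with target $(i+V,j+V)$, and pull the array back to $F$. Its discrepancy is $\mathbf 1_{(i+V)\times(j+V)}$.

*Layer 2.* Take the array $(f^\circ,g^\circ)$ of Lemma 2. The first two layers together have discrepancy $\mathbf 1_{\{(i,j)\}}$. The other three will be matrices, so they leave the discrepancy unchanged.

*Layer 3.* This layer corrects the laws of the rows. Define the measure

$$
\kappa=\frac1{2^s-1}\Big(\sum_{\xi\in V\setminus\{0\}}\beta*\mathrm{law}(f^\circ_{i+\xi})+(|V'|-1)\,\mu+|P\setminus(V\cup V')|\,\beta\Big).
$$

It depends on the target only through $j$, and its mass is $p=(|P|-1)/(2^s-1)<\frac12$. We have $(|V|-1)/(2^s-1)\le1/M$ and $(|V'|-1)/(2^s-1)\le128/M\le\frac14$. Lemmas 2 and 3 therefore give

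$$
\kappa\le\frac4M\,\beta*\nu_{j+V}+\frac14\,\mu+\frac12\,\beta\le\mu.
$$

We may thus draw independent functions

$$
B\sim\beta,\qquad T\sim\mu,\qquad\Phi\sim\frac{\mu-\kappa}{1-p}.
$$

Put $D=B+T$, and let $S$ be the union of the cosets of $V^+$ on which $D$ vanishes identically. The function $D$ has a translation-invariant law and is supported on at most 63 cosets of $V$. Hence

$$
\eta=\Pr[D(v)=1]\le\frac{63}{M}\qquad\text{and}\qquad\zeta=\Pr[v\in S]\ge\frac12
$$

depend neither on $v$ nor on the target.

Independently, draw a set $\Gamma$ that equals each coset of $V'$ other than $i+V'$ with probability $\eta/\zeta$, and is empty otherwise. This is possible because $(M/128)(126/M)<1$. Layer 3 is the matrix with entries

$$
\mathbf 1_{i+P}(u)B(v)+\mathbf 1_{F\setminus(i+P)}(u)\Phi(v)+\mathbf 1_{i+V'}(u)D(v)+\mathbf 1_\Gamma(u)\mathbf 1_S(v).\tag{9}
$$

Consider first the rows. Let $\Psi_\xi$ be the sum of $f^\circ_{i+\xi}$ and the first three terms of (9) at $u=i+\xi$. Then

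$$
\Psi_\xi=\begin{cases}
T,&\xi\in V',\\
f^\circ_{i+\xi}+B,&\xi\in V\setminus\{0\},\\
B,&\xi\in P\setminus(V\cup V'),\\
\Phi,&\xi\notin P.
\end{cases}
$$

The law of $\Psi_\xi$ depends only on $(j,\xi)$, and

$$
\mathrm{law}(\Psi_0)=\mu,\qquad\frac1{2^s-1}\sum_{\xi\ne0}\mathrm{law}(\Psi_\xi)=\kappa+(\mu-\kappa)=\mu.\tag{10}
$$

Now consider column $v$. The first two terms of (9) are constant on cosets of $V^+$, because $V^+\subseteq P$. The last two give the function

$$
D(v)\,\mathbf 1_{i+V'}+\mathbf 1_S(v)\,\mathbf 1_\Gamma.\tag{11}
$$

The events $D(v)=1$ and $v\in S$ are disjoint. So (11) is the indicator of $i+V'$ with probability $\eta$, the indicator of each other coset of $V'$ with probability $\zeta\cdot\eta/\zeta=\eta$, and zero otherwise. Call this law $\tau$. It depends neither on $v$ nor on the target.

*Layer 4.* Repeat Layer 3 with fresh randomness, exchanging rows with columns, $i$ with $j$, and $f^\circ$ with $g^\circ$.

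*Layer 5.* Take a uniform binary matrix indexed by $(F/V^+)^2$, and pull it back to $F^2$.

*The law of a row.* Row $i+\xi$ of the sum of the five layers has four parts:

1. its row in Layer 1, which has a fixed law;
2. the function $\Psi_\xi$;
3. the counterpart of (11) in Layer 4, which has law $\tau$;
4. the remaining terms, namely the last term of (9), the counterparts in Layer 4 of the first two terms of (9), and its row in Layer 5.

Parts 1–3 come from different layers, so they are independent. Every term of part 4 is constant on cosets of $V^+$. The row of Layer 5 is uniform on the space of such functions and independent of the other layers. Part 4 is therefore uniform on that space and independent of parts 1–3.

Let $\pi_0$ be the convolution of $\mu$ with the fixed laws of parts 1, 3 and 4. The law of row $i+\xi$ depends only on $(j,\xi)$. By (10), it equals $\pi_0$ for $\xi=0$, and its average over $\xi\ne0$ also equals $\pi_0$. The symmetric statement holds for columns, with the same $\pi_0$.

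*Rescaling.* Choose $a,b\in F\setminus\{0\}$ independently and uniformly. Build the five-layer array $(\tilde f,\tilde g)$ for the target $(i/a,j/b)$, with division now in $F$, and set

$$
f_u(v)=\tilde f_{u/a}(v/b),\qquad g_v(u)=\tilde g_{v/b}(u/a).
$$

The discrepancy is $\mathbf 1_{\{(i,j)\}}$.

Condition on $b$. The offset of row $u/a$ from the target row is $\xi=(u+i)/a$. It is zero if $u=i$, and uniform on $F\setminus\{0\}$ otherwise. In both cases, $\tilde f_{u/a}$ has conditional law $\pi_0$. Every row therefore has the law $\pi$ of the function $v\mapsto\varphi(v/b)$, where $\varphi\sim\pi_0$ is independent of $b$. Conditioning on $a$ shows the same for every column. The law $\pi$ does not depend on the target, so it is a sharing.

*Cost.* By (7), $\log|\operatorname{supp}\mu|\le1+32(2s-7)$. The support of $\tau$ has at most $2^s$ elements, part 4 takes $2^{128}$ values, and $b$ takes fewer than $2^s$ values. The cost is at most

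$$
c+(64s-223)+s+128+s\le c+66s.\qquad∎
$$

Each application of Lemma 4 replaces $s-8$ by $\lceil(s-8)/2\rceil$. After at most $\lceil\log s\rceil$ steps we reach order 9, and orders up to 9 have cost at most 512. The orders at which the lemma is applied sum to at most $2s+9\lceil\log s\rceil$. Hence, for every $s\ge1$, there is a sharing of order $s$ with cost at most

$$
132s+594\lceil\log s\rceil+512.\tag{12}
$$

### E. From sharings to graphs

Let $s=\lceil\log(N+1)\rceil$, and identify the servers with distinct nonzero elements of $\mathbb F_{2^s}$. Properly color $G$ with binary strings of length $\lceil\log\chi\rceil$. Assign each edge to the first coordinate in which the colors of its ends differ. The end with a $0$ in that coordinate is its row end, and the other is its column end.

To retrieve edge $k$, draw for each coordinate $r$ an independent array from the sharing in (12). If $k$ is assigned to $r$, the target is its pair of row and column ends. Otherwise the target is $(0,0)$. From array $r$, server $n$ receives $f_n$ if its $r$-th color bit is $0$, and $g_n$ if that bit is $1$. Its label on an edge $\{n,n'\}$ assigned to $r$ is the value of this function at $n'$.

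The labels differ on edge $k$ and agree on every other edge. Each query consists of $\lceil\log\chi\rceil$ independent samples of $\pi$, whatever $k$ is. This is a binary labeling, so Lemma 1 with $L=1$ and (12) prove Theorem 1. ∎

On some sparse graphs, Lemma 1 gives the exact upload cost directly.

**Example 1.** Let $G$ be a tree. Choose a uniform bit, send it to one component of $G-k$, and send its complement to the other. Each server uses its bit as the label of all its edges. Together with Theorem 2, this gives $\mathscr U(G)=1$.

**Example 2.** Let $G$ be the cycle whose edge $k$ is $\{k,k+1\}$ for $k<N$, and whose edge $N$ is $\{N,1\}$. Send $Q_n=r+\mathbf 1\{n>k\}\in\mathbb F_2$, where $r$ is uniform. Each server uses $Q_n$ as its label, except that server $N$ uses $1+Q_N$ on edge $N$. Then (4) holds, so $\mathscr U(G)=1$. Here $\sum_n|\mathcal Z_n|=2N$, while the bound of Theorem 2 is $2N-1$.

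## V. Proofs of Theorems 2 and 3

We show that every capacity-achieving scheme yields a labeling with the same query alphabets. The argument is in the spirit of the noise alignment used by Li and Sun [17] for conditional disclosure of secrets.

By (1), the answer function of server $n$ does not depend on $k$. For $z\in\mathcal Z_n$, write $A_n(z)$ for its answer to $z$, viewed as a function of $(\mathcal W,\mathcal R)$. Write

$$
O_\ell=(\mathcal W\setminus\{W_\ell\},\ \mathcal R\setminus\{R_\ell\})
$$

for everything stored on the edges other than $\ell$. If $n$ is not an end of $\ell$, then $A_n(z)$ is a function of $O_\ell$.

Call $(z_1,\dots,z_N)$ a *$k$-tuple* if it is sent with positive probability when $W_k$ is retrieved. By (1), for every $k$, each $z\in\mathcal Z_n$ occurs in some $k$-tuple. Conditioning on $\mathcal Q$ does not change the law of $(\mathcal W,\mathcal R)$. So for every $k$-tuple, the answers $A_n=A_n(z_n)$ satisfy

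$$
H(W_k\mid A_{1:N})=0,\qquad H(W_\ell\mid A_{1:N},O_\ell)=L\quad(\ell\ne k).\tag{13}
$$

The first equality is (2). The second follows from (3) with $\mathcal J=\{\ell\}$, since $W_k$ is a function of the answers.

As $K\ge2$, every query occurs in a $k$-tuple with $k\ne\ell$. Consequently,

$$
H(W_\ell\mid A_n(z),O_\ell)=L\qquad\text{for all }n,\ z\in\mathcal Z_n\text{ and }\ell.\tag{14}
$$

**Lemma 5.** *Let $\ell=\{u,v\}$. For every $\ell$-tuple, $H(A_u\mid A_v,O_\ell)\ge L$. In particular, $H(A_u(z)\mid O_\ell)\ge L$ for every $z\in\mathcal Z_u$.*

**Proof.** The other answers are functions of $O_\ell$, so (13) gives $H(W_\ell\mid A_u,A_v,O_\ell)=0$. By (14), $I(W_\ell;A_u\mid A_v,O_\ell)=L$. The second claim follows because $z$ occurs in an $\ell$-tuple. ∎

Thus $H(A_n^{[k]})\ge H(A_n^{[k]}\mid Q_n^{[k]})\ge L$, and the rate is at most $1/N$. At rate exactly $1/N$, we must have

$$
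H(A_n(z))=L\qquad\text{for all }n\text{ and }z\in\mathcal Z_n.\tag{15}
$$

**Lemma 6.** *Every SPIR scheme of rate $1/N$ yields a labeling with the same query alphabets.*

**Proof.** Fix a $k$-tuple, and let $A_{-n}$ denote all answers except $A_n$. We first show that

$$
H(A_n\mid A_{-n},W_k)=0\qquad\text{for every }n.\tag{16}
$$

Let $k=\{i,j\}$. By (14), $H(W_k\mid A_{-i})\ge H(W_k\mid A_j,O_k)=L$. With (13), this gives $I(W_k;A_i\mid A_{-i})=L$. Since $H(A_i)=L$ by (15), we obtain (16) for $i$. The same argument applies to $j$.

Now suppose that (16) holds for $u$, and let $\ell=\{u,v\}\ne k$. Let $X$ consist of $W_k$ and all answers other than $A_u$ and $A_v$. It is a function of $O_\ell$. By (16) for $u$, Lemma 5 and (15),

$$
I(A_u;A_v\mid X)=H(A_u\mid X)\ge H(A_u\mid O_\ell)\ge L=H(A_v).
$$

Hence $H(A_v\mid A_u,X)=0$, which is (16) for $v$. Since $G$ is connected, every vertex can be reached from $i$ or $j$ without using edge $k$. This proves (16).

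Define $\lambda_{n,\ell}(z)$ to be the partition of the support of $(\mathcal W,\mathcal R)$ into the level sets of $(A_n(z),O_\ell)$. Consider an edge $\ell=\{u,v\}$ and a $k$-tuple. If $\ell\ne k$, then (16) shows that $(A_u,O_\ell)$ and $(A_v,O_\ell)$ determine each other, so the two partitions coincide. If $\ell=k$, then $H(A_u\mid A_v,O_\ell)>0$ by Lemma 5, so they differ. This is (4). ∎

By Lemmas 1 and 6, $\mathscr U(G)$ is exactly the least value of $\max_n\log|\mathcal Z_n|$ over the labelings of $G$. In particular, it does not depend on $q$.

### A. Proof of Theorem 2

We use a dimension count of the kind familiar from the sparsification of constraint systems [18]. Take the labeling of Lemma 6, and identify its labels with distinct real numbers. For $z\in\mathcal Z_n$, let $w_n(z)\in\mathbb R^K$ have entry $\epsilon_{n,\ell}\lambda_{n,\ell}(z)$ at each edge $\ell\ni n$, and zeros elsewhere. By (4), for every $k$-tuple, $\sum_nw_n(z_n)$ is a nonzero multiple of the $k$-th unit vector.

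Fix $z_n^0\in\mathcal Z_n$ for each $n$. Every such sum lies in the span of $\sum_nw_n(z_n^0)$ and the differences $w_n(z)-w_n(z_n^0)$. These vectors therefore span $\mathbb R^K$, and

$$
K\le1+\sum_{n=1}^N(|\mathcal Z_n|-1).\qquad∎
$$

### B. Proof of Theorem 3

Call the $m$ servers of degree $d$ rows, and the other $d$ servers columns.

For the upper bound, use the queries of [12]. Choose $x\in\{0,1\}^d$ uniformly. Send $x_v$ to column $v$, which uses it on all its edges. To retrieve the edge between row $i$ and column $j$, send $x$ to every other row, and send $x$ with bit $j$ flipped to row $i$. This is a labeling with at most $d$ bits per server, and Lemma 1 applies.

For the lower bound, we need a simple fact. Suppose that a nonempty set $\mathcal C\subseteq\Lambda^d$ contains, for each $x\in\mathcal C$ and each $j$, a vector that differs from $x$ exactly in coordinate $j$. Then $|\mathcal C|\ge2^d$. Indeed, splitting $\mathcal C$ by the last coordinate gives at least two nonempty classes, each with the same property in the first $d-1$ coordinates, and induction applies.

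Suppose now that a labeling has all alphabets smaller than $2^d$. Let $\mathcal C_u\subseteq\Lambda^d$ be the set of label vectors that row $u$ can produce. Fix a row $i$. By the fact above, there are $x\in\mathcal C_i$ and $j$ such that no member of $\mathcal C_i$ differs from $x$ exactly in coordinate $j$.

Choose a query tuple for the edge $\{i,j\}$ in which row $i$ has label vector $x$. Such a tuple exists because the law of that row's query does not depend on the desired edge. Let $z^{(i)}$ consist of the $d$ column queries in this tuple.

The tuple $z^{(i)}$ determines the labels that the columns place on the edges of each row. By (4), the resulting vector lies in $\mathcal C_u$ for every $u\ne i$. For row $i$, it differs from $x$ exactly in coordinate $j$, so it lies outside $\mathcal C_i$. Thus $z^{(i)}$ determines $i$, and

$$
m\le(2^d-1)^d<2^{d^2}.
$$

This contradicts the hypothesis on $m$. By Lemma 6, $\mathscr U(\mathbb K_{d,m})\ge d$. ∎
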